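# On the limits of local Karhunen–Loève expansion for weakly dependent random fields

Claude

*Autonomous unpublished manuscript*

**Summary.** Local Karhunen–Loève methods keep $J$ terms in each subdomain and neglect the dependence between subdomains. We show that, for a stationary Gaussian field with continuous covariance and unit variance, these two approximations compete. In one dimension, suppose that the maximal correlation between a unit interval and its translate by $L>1$ is at most $\rho<1$. The smallest possible truncation error is then $(1-\rho)\tan^{2J}\{\pi/(4L)\}$, up to powers of $J$ and constants depending on $L$. For cubes in $d$ dimensions, and fields whose variance given all values beyond a fixed distance is bounded below, the logarithm of the smallest error is of order $-J^{1/d}$. A summability criterion describes the rates that one fixed such field can attain. Up to a factor $(J+1)^2$, the lower bounds apply to the uniform error of every covariance estimate of rank $J$.

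*Keywords*: Geostatistics; Low rank approximation; Maximal correlation; Random field; Uncertainty principle

## 1. Introduction

Two devices are widely used to simplify the likelihood of spatial data. One replaces the random field by a short series (Cressie and Johannesson, 2008). The other cuts the domain into blocks and treats them as independent (Caragea and Smith, 2007). Chu *et al.* (2014) combined them, expanding a stationary field in $J$ eigenfunctions on each subdomain. Their error bound for the covariance function is a sampling term plus a truncation term, and it requires both a small remainder and weak dependence between subdomains. The purpose of this paper is to determine how far these requirements are compatible.

For independent functional data, the setting of the underlying theory of Paul and Peng (2009), there is no conflict: every curve may have rank 1. Under stationarity, a linear relation that nearly holds in one subdomain nearly holds in all its translates, and so it carries information from one subdomain to another.

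Earlier lower bounds mostly start from a given covariance model. Widom (1963, 1964) derived eigenvalue asymptotics from a regularly decaying spectral density, Stein (2014) exhibited limitations of low rank likelihoods, and Janz *et al.* (2026) bounded Gram matrices of stationary kernels with prescribed spectral decay. Weak dependence provides no pointwise lower bound on a spectral density, which need not even exist. For exactly finite range, classical inequalities for products of polynomials (Mahler, 1962) lead to an exponential bound with a non-optimal base. A further line of work concerns the conditioning of Fourier systems with frequencies on a lattice (Slepian, 1978; Demanet and Nguyen, 2015; Shah and Urschel, 2026). Our constant occurs in Slepian's asymptotics for consecutive frequencies, but here the frequencies are arbitrary and may cluster.

In this paper, we find the exact exponential rate of the trade-off in one dimension. The only hypothesis on dependence concerns a single pair of subdomains, and any fixed bound below 1 on their maximal correlation forces the same rate as exact finite range. To our knowledge, the rate is new even for finite range. In $d$ dimensions we obtain the order of the exponent and a criterion for a fixed field, by more classical arguments. We do not determine the best power of $J$ when $d=1$, or the constant in the exponent when $d\ge2$.

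Section 2 describes the model and Section 3 the estimates to which the bounds apply. Section 4 constructs the extremal fields. The theorems are stated in Section 5 and proved in the appendices.

## 2. Random-field model

Consider $y(\mathbf s)=\mathbf x(\mathbf s)^{\mathrm T}\boldsymbol\beta+X(\mathbf s)+\varepsilon(\mathbf s)$, $\mathbf s\in\mathbb R^d$, where $\varepsilon$ is measurement error. Throughout, a *field* $X$ is real, Gaussian and stationary, with mean 0 and a continuous covariance function $\gamma$ satisfying $\gamma(\mathbf 0)=1$. Its spectral measure $\mu$ is an arbitrary symmetric probability measure.

### 2.1. Local expansion

The subdomains are translates of $R_1=[0,1]^d$. Let $\lambda_1\ge\lambda_2\ge\ldots$ be the eigenvalues of the kernel $\gamma(\mathbf s-\mathbf s')$ on $R_1$. The proportion of variance lost by keeping $J\geq1$ terms of the local expansion is
$$\tau_J=\sum_{j>J}\lambda_j .$$

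### 2.2. Dependence between subdomains

For $d=1$ and $L>1$, let $\rho(L)$ be the supremum of the correlations between linear combinations of $\{X(s):0\le s\le1\}$ and of $\{X(s):L\le s\le L+1\}$. Let
$$\delta(L)=\max_{|h-L|\le1}|\gamma(h)|$$
be the largest covariance between these subdomains, which an independence likelihood sets to 0. A strongly mixing Gaussian process has $\rho(L)\to0$ as $L\to\infty$ (Kolmogorov and Rozanov, 1960).

For general $d$ and $m>0$, define
$$\kappa(m)=\operatorname{var}\{X(\mathbf 0)\mid X(\mathbf s),\ \|\mathbf s\|\ge m\},\qquad \bar\delta(m)=\sup_{\|\mathbf h\|\ge m}|\gamma(\mathbf h)|.$$
The field has *range* $m$ if $\bar\delta(m)=0$. In that case $\kappa(m)=1$ and, if $d=1$, $\rho(m+1)=\delta(m+1)=0$.

## 3. Covariance estimates of finite rank

Theorem 2 of Chu *et al.* (2014) concerns the uniform error of
$$\hat\gamma(\mathbf s,\mathbf s')=\sum_{j=1}^J\hat\lambda_j\hat\varphi_j(\mathbf s)\hat\varphi_j(\mathbf s').$$
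Whatever the sample size, design, basis or fitting criterion, the uniform error of such an estimate on $R_1\times R_1$ is at least
$$e_J=\inf_{\operatorname{rank}(\tilde\gamma)\le J}\ \sup_{\mathbf s,\mathbf s'\in R_1}|\gamma(\mathbf s-\mathbf s')-\tilde\gamma(\mathbf s,\mathbf s')|.$$
Their pretapered and tapered estimates need not have rank $J$ and are not covered here.

*Lemma 1.*

(a) $\max(\tau_J,e_J)\le\eta$ if, on $R_1$, $\gamma$ is a covariance kernel of rank at most $J$ plus a covariance kernel with diagonal at most $\eta$. This holds if conditioning on $J$ variables, jointly Gaussian with $X$, leaves variance at most $\eta$ throughout $R_1$.

(b) $\tau_J\le(J+1)^2e_J$.

*Proof.* In (a), $\tau_J$ is at most the trace of the remainder, and all values of the remainder are bounded by $\eta$.

For (b) we use the maximal volume principle (Goreinov and Tyrtyshnikov, 2001). Assume that $\tau_J>0$, and choose $J$ points of $R_1$ that maximize the determinant of their covariance matrix. By (a), the conditional variance $v$ at some further point is at least $\tau_J$. Let $\mathbf G$ be the covariance matrix of all $J+1$ points. By maximality and Cramer's rule, each diagonal entry of $\mathbf G^{-1}$ is at most $1/v$, so $\lambda_{\min}(\mathbf G)\ge v/(J+1)$. A kernel $\tilde\gamma$ of rank at most $J$ gives a singular matrix at these points, so $\lambda_{\min}(\mathbf G)\le(J+1)\|\gamma-\tilde\gamma\|_\infty$. ∎

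## 4. Extremal examples

### 4.1. $d=1$, a Chebyshev moving average

Fix $L>1$ and write
$$q=\tan\{\pi/(4L)\}.$$
Here and in Appendices A and B, $c$ and $C$ are positive constants that depend only on $L$.

Let $J\ge2$, $n=J-2$ and $a=(L-1)/2$. With $\mathcal T_n$ the Chebyshev polynomial of degree $n$, put
$$g_0(t)=\mathcal T_n\!\left[\frac{\cos(\pi t/L)}{\sin\{\pi/(2L)\}}\right],\qquad g=g_0\,1_{[-a,a]}.$$
Thus $g$ is the main lobe of the antenna pattern of Dolph (1946). The translates of $g_0$ span a space of dimension at most $n+1$. Also $g_0\ge1$ on $[-a,a]$, and $|g_0(t)|\le1$ for $a\le|t|\le a+1$.

For $x\ge1$ we have $\mathcal T_n(x)\ge\frac12\exp\{n\cosh^{-1}(x)\}$. As a function of $t$, the inverse hyperbolic cosine of the argument above is smooth and even near 0, where it equals $\log(1/q)$. Hence $g(t)\ge cq^{-n}$ for $|t|\le cJ^{-1/2}$, and
$$\Big(\int g\Big)^2\ge cJ^{-1}q^{-2J}.$$

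Given $0\le\rho_0<1$, let $\zeta^2=\rho_0/\{L(1-\rho_0)\}$. Let $B$ be a Brownian motion and $Z$ an independent standard normal variable. Define
$$X(s)=\nu^{-1/2}\int g(s-t)\{\mathrm dB(t)+\zeta Z\,\mathrm dt\},\qquad \nu=\int g^2+\zeta^2\Big(\int g\Big)^2 .$$
The values of $X$ on $[0,1]$ and on $[L,L+1]$ are integrals over two adjacent intervals of length $L$. An integrand $f$ on either interval gives variance at least $(L^{-1}+\zeta^2)(\int f)^2$. Integrands $f_1,f_2$ on different intervals give covariance $\zeta^2\int f_1\int f_2$. Therefore
$$\rho(L)\le\frac{\zeta^2}{L^{-1}+\zeta^2}=\rho_0,\qquad \nu\ge\frac{(\int g)^2}{L(1-\rho_0)}.$$

The variables $Z$ and $\int_{-a}^{a+1}g_0(s-t)\,\mathrm dB(t)$, $0\le s\le1$, span a space of dimension at most $J$. The latter integral differs from $\int g(s-t)\,\mathrm dB(t)$ by a variable with variance at most 1. Lemma 1 gives
$$\max(\tau_J,e_J)\le1/\nu\le C(1-\rho_0)Jq^{2J}.\tag{1}$$
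When $\rho_0=0$, the field has range $L-1$.

### 4.2. $d\ge1$, isotropic fields of finite range

Take finitely or countably many radii $a_l>0$ with $\sum a_l\le m/2$. Let $g$ be the density of $\sum a_l\mathbf U_l$, where the $\mathbf U_l$ are independent and uniform on the unit ball. Then $\gamma=g*g/\int g^2$ is a continuous isotropic covariance of range $m$. By the Cauchy–Schwarz inequality, $\int g^2$ is bounded below in terms of $d$ and $m$.

On $[-1,1]^d$, $\gamma$ equals its periodization with period $m+1$, whose Fourier coefficients are non-negative and hence summable. Keep those with $\|\mathbf k\|_\infty\le n$, where $n$ is the largest integer with $(2n+1)^d\le J$. The characteristic function of $\mathbf U_l$ is $O(1/\|\boldsymbol\omega\|)$, so lemma 1 gives
$$\max(\tau_J,e_J)\le C\sum_{\mathbf k\in\mathbb Z^d:\ \|\mathbf k\|>J^{1/d}/3}\ \prod_l\min\Big(1,\frac{C_0}{a_l\|\mathbf k\|}\Big)^2,\tag{2}$$
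where $C$ and $C_0$ depend only on $d$ and $m$.

## 5. Theoretical results

Our main theorem shows that the example in Section 4.1 is optimal up to a power of $J$.

*Theorem 1.* Let $d=1$, $L>1$ and $q=\tan\{\pi/(4L)\}$. There are $c,C>0$, depending only on $L$, such that the following statements hold for all $J\ge2$.

(a) Every field satisfies
$$\tau_J\ge c\{1-\rho(L)\}J^{-8}q^{2J}\qquad\text{and}\qquad \tau_J+J\delta(L)\ge cJ^{-8}q^{2J}.$$

(b) For each $\rho_0\in[0,1)$, some field with $\rho(L)\le\rho_0$ satisfies
$$\max(\tau_J,e_J)\le C(1-\rho_0)Jq^{2J}.$$
For $\rho_0=0$ it can be chosen to have range $L-1$.

Thus $(\inf\tau_J)^{1/J}$ and $(\inf e_J)^{1/J}$ both tend to $q^2$. This is so whether the infimum is over fields of range $L-1$ or over the much larger class with $\rho(L)\le0.99$. For subdomains separated by one other subdomain, $L=2$ and the limit is $3-2\sqrt2$. The second inequality in (a) says that the variance neglected within a subdomain and the covariance neglected between two subdomains cannot both decay at a faster exponential rate.

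In higher dimensions, many more terms are needed.

*Theorem 2.* Let $d\ge1$ and $m>0$. There are $c,C>0$, depending only on $d$ and $m$, such that the following statements hold for all $J\ge1$.

(a) Every field satisfies
$$\tau_J\ge\kappa(m)\exp(-CJ^{1/d})\qquad\text{and}\qquad\tau_J+\bar\delta(m)^2\ge\exp(-CJ^{1/d}).$$

(b) Some isotropic field of range $m$ satisfies $\max(\tau_J,e_J)\le C\exp(-cJ^{1/d})$.

The extremal fields in theorems 1 and 2 vary with $J$. For one fixed field the answer is an analogue of the theorem of Ingham (1934) on Fourier transforms of compactly supported functions.

*Theorem 3.* Let $d\ge1$ and $m>0$.

(a) Every field with $\kappa(m)>0$ satisfies $\sum_JJ^{-1-1/d}\log(1/\tau_J)<\infty$.

(b) If $w_J>0$ is non-decreasing and $\sum_JJ^{-1-1/d}w_J<\infty$, some isotropic field of range $m$ satisfies $\max(\tau_J,e_J)=O\{\exp(-w_J)\}$.

Chu *et al.* (2014) postulated a truncation error of order $J^{-\alpha}$. For a suitable fixed field of finite range this improves to $\exp(-J^{1/d}/\log^2J)$. No field with $\kappa(m)>0$ attains $\exp(-J^{1/d}/\log J)$.

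Combining lemma 1 with theorems 1 and 2 and taking logarithms gives the consequence for estimation. The field may change with the number $K$ of subdomains.

*Corollary 1.* Suppose that estimates of non-random rank $J_K$ have uniform error $O_p(\eta_K)$ on $R_1\times R_1$, where $\eta_K\to0$.

(a) If $d=1$ and, for a fixed $L>1$, either $\sup_K\rho(L)<1$ or $\delta(L)=O(\eta_K)$, then
$$\liminf_{K\to\infty}\frac{J_K}{\log(1/\eta_K)}\ge\frac1{2\log(1/q)}.$$

(b) If, for a fixed $m$, either $\inf_K\kappa(m)>0$ or $\bar\delta(m)=O(\eta_K)$, then $J_K\ge c\log^d(1/\eta_K)$ for some $c>0$ and all large $K$.

Assumption 1 of Chu *et al.* (2014) bounds $\lambda_1$ above by $c_1$ and the first $J$ eigenvalue gaps below by $1/c_2$, which forces $J\le c_1c_2$. With these constants fixed, their estimate $\hat\gamma$ is therefore not uniformly consistent along any sequence of fields satisfying one of the dependence conditions in corollary 1. Restricting the error to lags at most a fixed $D>0$ changes only the constants, since the results apply to a smaller cube after rescaling.

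This does not contradict their theorem 2, which retains the truncation term. Their mixing condition is also expressed through quadratic statistics of the noisy observations, and we do not claim that it formally implies our conditions on the field.

## Appendix A: An inequality for exponential sums

Write $\hat f(z)=\int f(t)e^{izt}\,\mathrm dt$, and let $\|\cdot\|$ denote the $L^2$-norm. Let $S=\{\omega_1,\ldots,\omega_J\}$ be distinct real numbers and $P(z)=\prod_j(z-\omega_j)$. Let $\mathcal E$ be the space of sums $T(t)=\sum_jc_je^{-i\omega_jt}$. Put $\mathcal LT(z)=\sum_jic_j/(z-\omega_j)$, which equals $\int_0^\infty T(t)e^{izt}\,\mathrm dt$ when $\operatorname{Im}z>0$. Define
$$A(\omega)=\min_{T\in\mathcal E}\int_0^1|e^{-i\omega t}-T(t)|^2\,\mathrm dt,\qquad W(\omega)=\max_{0\neq T\in\mathcal E}\frac{|\mathcal LT(\omega)|^2}{\int_0^L|T|^2}.$$

*Proposition 1.* For every $S$ and every real $\omega\notin S$,
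$$A(\omega)\{1+W(\omega)\}\ge cJ^{-7}q^{2J}.$$

We bound each factor by means of an auxiliary polynomial, and then compare the two polynomials by symmetrization.

### A.1. Auxiliary polynomials

Call a monic polynomial $Q$ *stable* if its zeros $z_j=x_j-iy_j$ all have $y_j>0$. Put $Q^*(z)=\overline{Q(\bar z)}$ and, for real $x$,
$$\theta_Q(x)=\sum_j\frac{2y_j}{(x-x_j)^2+y_j^2}=\partial_y\log|Q(x+iy)|^2\Big|_{y=0}.$$
Then $\int\theta_Q=2\pi\deg Q$. On the real line, $Q^*/Q$ has modulus 1 and logarithmic derivative $i\theta_Q$. Since $2\pi\int t|f|^2=\int(-i\hat f')\overline{\hat f}$, it follows that, if $(1+|t|)f\in L^2$ and $\hat g=(Q^*/Q)\hat f$, then $\|g\|=\|f\|$ and
$$\int t|g|^2\,\mathrm dt-\int t|f|^2\,\mathrm dt=\frac1{2\pi}\int\theta_Q|\hat f|^2 .\tag{3}$$
This is the group delay identity of filter theory. In the limiting case $P(z)=z^J$, the next lemma yields the maximally flat delay filter of Thomson (1949).

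*Lemma 2.* For each $\ell>0$ there is a stable $Q$ of degree $J$ such that
$$\theta_Q=\ell\,(1-|P/Q|^2)\quad\text{on }\mathbb R .$$
In particular, $\theta_Q\le\ell$ and $|P|\le|Q|$ on $\mathbb R$.

*Proof.* For any complex polynomial $Q$, define the real polynomial
$$\Psi(Q)=QQ^*+(i/\ell)(Q^{*\prime}Q-Q^*Q').$$
For stable $Q$ it equals $|Q|^2(1-\theta_Q/\ell)$ on $\mathbb R$, so we must solve $\Psi(Q)=P^2$.

Let $\mathcal P$ be the convex set of monic polynomials of degree $2J$ that are strictly positive on $\mathbb R$. Let $\mathcal U$ be the set of stable $Q$ of degree $J$ with $\Psi(Q)\in\mathcal P$. Both are open sets in affine spaces of real dimension $2J$, and $\mathcal U$ contains $(z+iy)^J$ for $y>2J/\ell$.

The derivative of $\Psi$ at $Q\in\mathcal U$ in a direction $N$ with $\deg N<J$ is
$$|Q|^2\{(1-\theta_Q/\ell)h-\ell^{-1}\partial_yh\},\qquad h=2\operatorname{Re}(N/Q).$$
Suppose that this vanishes on $\mathbb R$. The function $h$ is harmonic near the closed upper half-plane and tends to 0 at infinity. A positive maximum would be attained on $\mathbb R$ with $\partial_yh\le0$, making the expression positive. The same reasoning applies to $-h$, so $h=0$ and $N=0$. By the inverse function theorem, $\Psi(\mathcal U)$ is open.

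Next suppose that $Q_k\in\mathcal U$ and $\Psi(Q_k)\to\Pi$. On polynomials of degree at most $J$, $\Psi$ is continuous and homogeneous of degree 2. It vanishes only at 0, because its second term has lower degree than its first. Hence the $Q_k$ are bounded. Their zeros satisfy $2/y_j\le\theta_{Q_k}(x_j)<\ell$, so any limit point $Q$ is stable and has $\Psi(Q)=\Pi$.

Thus $\Psi(\mathcal U)$ is also closed in $\mathcal P$, and so equals $\mathcal P$. Applying the same limit argument to $P^2+1/k\to P^2$ finishes the proof. ∎

Set $\epsilon=1/(4J)$. Let $Q_+$ and $Q_-$ be given by lemma 2 for
$$\ell_+=L+3\epsilon,\qquad \ell_-=1-2\epsilon,$$
and write $\theta_\pm=\theta_{Q_\pm}$. Fix a real $\omega\notin S$.

*Lemma 3.* $|Q_+(\omega)/P(\omega)|^2\le C\epsilon^{-3}\{1+W(\omega)\}$.

*Proof.* There is an $h\in L^2[0,L]$ with $\|h\|^2=W(\omega)$ and $\int_0^LT\bar h=\mathcal LT(\omega)$ for all $T\in\mathcal E$. In particular, $\hat h(\omega_j)=i/(\omega_j-\omega)$. Hence
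$$F(z)=\{1+i(z-\omega)\hat h(z)\}\,\frac{\sin\{\epsilon(z-\omega)\}}{\epsilon(z-\omega)}$$
vanishes on $S$, has $F(\omega)=1$ and satisfies $\|F\|^2\le C\epsilon^{-2}\{1+W(\omega)\}$. It is the transform of a function supported in $[-\epsilon,L+\epsilon]$. By the Paley–Wiener theorem, so are $G=FQ_+/P$ and $FQ_+^*/P$. Lemma 2 and equation (3) give
$$\ell_+(\|G\|^2-\|F\|^2)=\int\theta_+|G|^2\le(L+2\epsilon)\|G\|^2 .$$
Thus $\|G\|^2\le\ell_+\epsilon^{-1}\|F\|^2$. Finally, $|G(\omega)|^2\le C\|G\|^2$ by the Cauchy–Schwarz inequality on the supporting interval. ∎

*Lemma 4.* $A(\omega)\ge\frac14\epsilon^3|P(\omega)/Q_-(\omega)|^2$.

*Proof.* For the minimizing $T$, termwise integration gives
$$\int_0^1\{e^{-i\omega t}-T(t)\}e^{izt}\,\mathrm dt=\frac{N_0(z)-e^{iz}N_1(z)}{(z-\omega)P(z)},$$
where $N_0,N_1$ have degree at most $J$ and $N_0(\omega)=iP(\omega)$.

The polynomial $Q=(z-\omega+2i/\epsilon)Q_-$ is stable. On $\mathbb R$ it satisfies $\theta_Q\le1-\epsilon$ and $|Q(x)|\ge|(x-\omega)P(x)|$. Write $N_k/Q=\hat f_k$. Each $f_k$ is supported in $[0,\infty)$ and decays exponentially. By Plancherel's theorem,
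$$\int_0^1|f_0|^2\le\|f_0-f_1(\cdot-1)\|^2\le A(\omega).$$

The function $N_0/Q^*$ is the transform of a function supported in $(-\infty,0]$. Equation (3) therefore gives $\int t|f_0|^2\le(1-\epsilon)\|f_0\|^2$. By Markov's inequality, $\int_0^1|f_0|^2\ge\epsilon\|f_0\|^2$.

If $z_j=x_j-iy_j$ are the zeros of $Q$, the Takenaka–Malmquist functions
$$\frac{(2y_j)^{1/2}}{z-z_j}\prod_{k<j}\frac{z-\bar z_k}{z-z_k},\qquad j=1,\ldots,J+1,$$
are orthonormal for $\mathrm dx/(2\pi)$, by Cauchy's theorem. They span $\{N/Q:\deg N\le J\}$, and their squared moduli sum to $\theta_Q$. Hence
$$\tfrac14\epsilon^2|P(\omega)/Q_-(\omega)|^2=|\hat f_0(\omega)|^2\le\theta_Q(\omega)\|f_0\|^2\le A(\omega)/\epsilon .\qquad∎$$

### A.2. Symmetrization

The next step is a comparison of mass concentrations, in the manner of Baernstein (1974) and Ferone and Volzone (2021). We use Riesz's inequality $\int f\,(g*h)\le\int f^\#(g^\#*h^\#)$ for non-negative functions, where $\#$ denotes symmetric decreasing rearrangement (Lieb and Loss, 2001, chapter 3).

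*Lemma 5.* With $b=1-3\epsilon$, we have $|Q_-/Q_+|^2\le\epsilon^{-1}\cot^{2J}\{\pi b/(4\ell_+)\}$ on $\mathbb R$.

*Proof.* The function $V=\log(\epsilon|Q_-/Q_+|^2)$ is bounded and harmonic near the closed upper half-plane, and tends to $\log\epsilon<0$ at infinity. Its positive part $v$ on $\mathbb R$ is continuous with compact support. Where $v>0$, we have $|P/Q_-|^2\le|Q_+/Q_-|^2<\epsilon$, and so $\theta_-\ge(1-2\epsilon)(1-\epsilon)>b$.

Let $p_y$ be the Poisson kernel, so that $p_y*v\ge V(\cdot+iy)$. For any set $\Omega\subset\{v>0\}$ of measure $2r>0$,
$$\limsup_{y\downarrow0}\frac1y\int_\Omega(v-p_y*v)\le\int_\Omega(\theta_+-\theta_-)<\min(2r\ell_+,2\pi J)-2rb.\tag{4}$$

We now build a function that satisfies the opposite inequality on symmetric intervals. Put $r_*=\pi J/\ell_+$ and
$$r_\beta=\frac{r_*}{\sin\{\pi\beta/(2\ell_+)\}},\qquad u(x)=\int_b^{\ell_+}(r_\beta^2-x^2)_+^{1/2}\,\mathrm d\beta .$$
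Direct integration gives $u(0)=2J\log\cot\{\pi b/(4\ell_+)\}$.

The Poisson extension of $k(x)=(R^2-x^2)_+^{1/2}$ is the imaginary part of $(z^2-R^2)^{1/2}-z$, where the branch vanishing at infinity has modulus at most $R$. By the Cauchy–Riemann equations, $y^{-1}\int_{-r}^r(k-p_y*k)$ is bounded by $2R$ and tends to $2r-2(r^2-R^2)_+^{1/2}$. Moreover,
$$\int_0^{\ell_+}(r^2-r_\beta^2)_+^{1/2}\,\mathrm d\beta=\ell_+(r-r_*)_+ .$$
Indeed, both sides vanish for $r\le r_*$, and for $r>r_*$ the derivative of the left side is
$$\frac{2\ell_+}\pi\int_{\sin^{-1}(r_*/r)}^{\pi/2}\frac{\sin\psi\,\mathrm d\psi}{(\sin^2\psi-r_*^2/r^2)^{1/2}}=\ell_+ .$$
Dominated convergence now yields
$$\lim_{y\downarrow0}\frac1y\int_{-r}^r(u-p_y*u)\ge2r(\ell_+-b)-2\ell_+(r-r_*)_+=\min(2r\ell_+,2\pi J)-2rb.\tag{5}$$

Let $\Delta=\max_{r\ge0}\int_{-r}^r(v^\#-u)$, and suppose that $\Delta>0$. Since $u\ge0$, the smallest maximizer $r$ has $0<2r\le|\{v>0\}|$. Choose $\Omega\subset\{v>0\}$ of measure $2r$ with $\int_\Omega v=\int_{-r}^rv^\#$.

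The function $p_y*1_{[-r,r]}$ is even, decreasing in $|x|$ and at most 1. It is therefore a mixture of indicators of symmetric intervals with total weight at most 1. By Riesz's inequality,
$$\int_\Omega p_y*v\le\int v^\#\,(p_y*1_{[-r,r]})\le\int_{-r}^rp_y*u+\Delta .$$
Subtracting this from $\int_\Omega v=\int_{-r}^ru+\Delta$ gives
$$\int_\Omega(v-p_y*v)\ge\int_{-r}^r(u-p_y*u),$$
which contradicts (4) and (5). Hence $\Delta=0$, and letting $r\downarrow0$ in its definition gives $\max v\le u(0)$. ∎

Since $b/\ell_+=L^{-1}+O(1/J)$ and $b\ge1/4$, lemma 5 gives $|Q_-/Q_+|^2\le CJq^{-2J}$. Lemmas 3 and 4 give $A(1+W)\ge cJ^{-6}|Q_+/Q_-|^2$. Proposition 1 follows.

## Appendix B: Proof of theorem 1

Part (b) is inequality (1). We prove part (a) in three steps.

*Step 1: choice of frequencies.* We claim that $S$ can be chosen so that
$$\int A\,\mathrm d\mu\le(J+1)\tau_J.\tag{6}$$
This is the volume sampling argument of Deshpande *et al.* (2006). Eldar *et al.* (2020) used a related selection of Fourier columns for Toeplitz matrices.

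If $\mu$ is supported on fewer than $J$ points, include them all in $S$. Otherwise, let $\mathcal G_k$ be the Gram determinant in $L^2[0,1]$ of $e^{-i\omega_1t},\ldots,e^{-i\omega_kt}$. Expanding in the eigenfunctions and applying the Cauchy–Binet formula gives $\int\mathcal G_k\,\mathrm d\mu^k=k!\,\sigma_k$, where $\sigma_k$ is the $k$th elementary symmetric function of the $\lambda_j$. Here $\sigma_J>0$, because distinct exponentials are linearly independent.

Draw $S$ with law proportional to $\mathcal G_J\,\mathrm d\mu^J$. Since $\mathcal G_{J+1}(S,\omega)=\mathcal G_J(S)A(\omega)$, the mean of $\int A\,\mathrm d\mu$ is $(J+1)\sigma_{J+1}/\sigma_J$. Every set of $J+1$ indices contains one that exceeds $J$, so $\sigma_{J+1}\le\sigma_J\tau_J$. This proves (6).

*Step 2: nearly equal variables in the two subdomains.* Let $u_1,u_2,\ldots$ be an orthonormal basis of the orthogonal complement of $\mathcal E$ in $L^2[0,1]$. Then $\sum_k|\hat u_k|^2=A$, and $u_k*T=0$ for every $T\in\mathcal E$. Let $T_1,\ldots,T_J$ be a basis of $\mathcal E$ that is orthonormal in $L^2[0,L]$. Define
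$$w_{jk}=u_k*(T_j1_{[0,\infty)}),\qquad w'_{jk}=u_k*(T_j1_{[L,\infty)}).$$
Because $u_k*T_j=0$, these functions are supported in $[0,1]$ and $[L,L+1]$ respectively. Put $U_{jk}=\int w_{jk}X$ and $U'_{jk}=\int w'_{jk}X$.

We have $w_{jk}-w'_{jk}=u_k*(T_j1_{[0,L]})$, and Bessel's inequality gives $\sum_j|\int_0^LT_je^{i\omega t}\,\mathrm dt|^2\le L$. Hence
$$\sum_{j,k}E|U_{jk}-U'_{jk}|^2\le L\int A\,\mathrm d\mu\le L(J+1)\tau_J.\tag{7}$$

On the other hand, $\hat w_{jk}=\hat u_k\,\mathcal LT_j$, so $H=\sum_{j,k}|\hat w_{jk}|^2$ equals $AW$ off $S$. The formula
$$\hat w_{jk}(\omega)=\int_0^1u_k(t)\int_0^{1-t}T_j(r)e^{i\omega(t+r)}\,\mathrm dr\,\mathrm dt$$
shows that $H$ is a finite sum of squared norms of projections of continuous $L^2$-valued functions. Thus $H$, like $A$, is continuous. Proposition 1 therefore gives $A+H\ge cJ^{-7}q^{2J}$ on all of $\mathbb R$, including any atoms of $\mu$ in $S$. Integrating and using (6),
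$$cJ^{-7}q^{2J}\le(J+1)\tau_J+\sum_{j,k}E|U_{jk}|^2.\tag{8}$$

*Step 3: weak dependence.* The bound $\rho(L)$ on correlations extends to complex linear combinations and their limits. Hence
$$E|U_{jk}-U'_{jk}|^2\ge\{1-\rho(L)^2\}E|U_{jk}|^2.$$
With (7) and (8), this proves the first inequality in (a).

For the second, write $U_{jk}=\int_0^1u_kY_j$ and $U'_{jk}=-\int_0^1u_kY'_j$, where
$$Y_j(t)=\int_0^{1-t}T_j(r)X(t+r)\,\mathrm dr,\qquad Y'_j(t)=\int_{L-t}^LT_j(r)X(t+r)\,\mathrm dr .$$
Each inner interval has length at most 1, so $|E\{Y_j(t)\overline{Y'_j(t')}\}|\le\delta(L)$. Complete the $u_k$ to an orthonormal basis by $J$ further functions and apply Parseval's identity. The full inner product and each of the $J$ added terms have expectation at most $\delta(L)$ in modulus. Thus
$$\Big|\sum_kE(U_{jk}\overline{U'_{jk}})\Big|\le(J+1)\delta(L).$$
Since $|U|^2\le|U-U'|^2+2\operatorname{Re}(U\overline{U'})$, inequality (7) gives
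$$\sum_{j,k}E|U_{jk}|^2\le(J+1)\{L\tau_J+2J\delta(L)\}.$$
Substitution in (8) completes the proof. ∎

## Appendix C: Proof of theorem 2

Constants now depend only on $d$ and $m$. Let $n^d>J$, and let $\mathbf G_n$ be the covariance matrix of $X(\mathbf k/n)$, $\mathbf k\in\{0,\ldots,n-1\}^d$. Shifting the grid by $\mathbf t\in[0,1/n)^d$ leaves $\mathbf G_n$ unchanged. For each shift, Mercer's theorem writes $\mathbf G_n$ as a matrix of rank at most $J$ plus a positive semidefinite remainder. The trace of the remainder averages to $n^d\tau_J$ over $\mathbf t$. Hence
$$\lambda_{J+1}(\mathbf G_n)\le n^d\tau_J.\tag{9}$$

Take $n=\lfloor J^{1/d}\rfloor+1$. By (9), there is a real array $p$ on the grid with $\|p\|_2=1$ and $\operatorname{var}\{\sum p_{\mathbf k}X(\mathbf k/n)\}\le n^d\tau_J$. We invert this filter locally, by a discrete form of Malgrange's duality argument for fundamental solutions.

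Identify arrays with polynomials, and let $M(f)$ be the geometric mean of $|f|$ on the torus. It is multiplicative. If $f$ has degree at most $k$ in each variable, then $2^{-dk}\|f\|_1\le M(f)\le\|f\|_2$ (Mahler, 1962).

Let $N=\lceil mn\rceil$ and $\tilde p_{\mathbf k}=p_{-\mathbf k}$. For every array $h$ supported in $\{-N,\ldots,N\}^d$,
$$\|\tilde p*h\|_2\ge M(\tilde p)M(h)\ge2^{-d(n+2N)}|h_{\mathbf 0}|.$$
The functional $\tilde p*h\mapsto h_{\mathbf 0}$ is therefore represented by an array $r$ with $\|r\|_2\le2^{d(n+2N)}$ and at most $(n+2N)^d$ non-zero entries. Thus $\|r\|_1\le e^{Cn}$. On $\{-N,\ldots,N\}^d$, the array $p*r$ equals 1 at the origin and 0 elsewhere. Consequently
$$Z=\sum_{\mathbf k}(p*r)_{\mathbf k}X(\mathbf k/n)=X(\mathbf 0)+Z',$$
where $Z'$ involves only locations at distance greater than $m$, with coefficients of total absolute value at most $e^{Cn}$.

By stationarity, $\operatorname{var}(Z)\le\|r\|_1^2n^d\tau_J$. Part (a) follows from $n\le2J^{1/d}$ and the two inequalities
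$$\kappa(m)\le\operatorname{var}(Z),\qquad 1=\operatorname{cov}\{X(\mathbf 0),Z-Z'\}\le e^{Cn}\{\tau_J^{1/2}+\bar\delta(m)\}.$$

For part (b), use $n$ equal radii $m/(2n)$ in (2), where now $n=\lfloor mJ^{1/d}/(6eC_0)\rfloor$. Each summand is at most $e^{-2n}\{J^{1/d}/(3\|\mathbf k\|)\}^{2n}$, so the sum is at most $CJe^{-2n}$ once $2n>d$. The finitely many remaining $J$ are covered by enlarging $C$. ∎

## Appendix D: Proof of theorem 3

*Part (a).* Constants may here depend on the field. Let $\chi(\mathbf s)$ be the covariance of $X(\mathbf s)$ with the prediction residual that defines $\kappa(m)$. Then $\chi$ is continuous, vanishes for $\|\mathbf s\|\ge m$ and has $\chi(\mathbf 0)=\kappa(m)>0$. By the spectral representation, $\chi$ is the Fourier transform of $h\,\mathrm d\mu$ for some $h\in L^2(\mu)$.

Fourier inversion gives $h\,\mathrm d\mu=\phi\,\mathrm d\boldsymbol\omega$, where $\phi$ is entire, is not identically 0 and satisfies $|\phi(\mathbf z)|\le C\exp(m\|\operatorname{Im}\mathbf z\|)$. Let $f$ be the density of the absolutely continuous part of $\mu$. Then $\phi=hf$ almost everywhere, so, with $\log^-x=\max(-\log x,0)$,
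$$\log^-f\le2\log^-|\phi|+|h|^2f .$$

Choose a real $\boldsymbol\omega_0$ and $y>0$ such that $|\phi(\boldsymbol\omega_0+iy\mathbf e)|$ is bounded away from 0 over unit vectors $\mathbf e$. The function $z\mapsto e^{imz}\phi(\boldsymbol\omega_0+z\mathbf e)$ is bounded and analytic in the upper half-plane. The Poisson–Jensen inequality therefore gives, uniformly in $\mathbf e$,
$$\int_{\mathbb R}\frac{\log^-|\phi(\boldsymbol\omega_0+t\mathbf e)|}{1+t^2}\,\mathrm dt\le C .$$
Polar coordinates and the integrability of $|h|^2f$ yield $\int(1+\|\boldsymbol\omega\|)^{-d-1}\log^-f\,\mathrm d\boldsymbol\omega<\infty$. If $I_n$ is the average of $\log^-f$ over $[-\pi n,\pi n]^d$, it follows that $\sum_nI_n/n^2<\infty$.

The rest is an argument of Szegő type. Let $p_j$ be orthonormal eigenvectors of $\mathbf G_n$, and put $F_j(\boldsymbol\omega)=|\sum_{\mathbf k}p_{j,\mathbf k}\exp(i\mathbf k^{\mathrm T}\boldsymbol\omega/n)|^2$. Each $F_j$ has average 1 over $[-\pi n,\pi n]^d$, and $\sum_jF_j=n^d$. Since $\lambda_j(\mathbf G_n)\ge\int F_jf$, Jensen's inequality bounds $\log^-\lambda_j(\mathbf G_n)$ by the average of $F_j\log^-f$. Therefore
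$$\sum_j\log^-\lambda_j(\mathbf G_n)\le n^dI_n .$$

For $n=\lceil(2J)^{1/d}\rceil$, at least half of the eigenvalues are at most $\lambda_{J+1}(\mathbf G_n)$. With (9), this gives
$$\log(1/\tau_J)\le2I_n+d\log n .$$
Each $n$ arises from $O(n^{d-1})$ values of $J$, for which $J^{-1-1/d}=O(n^{-d-1})$. Summing over $J$ proves (a).

*Part (b).* For $x\ge1$, let $\psi(x)=w_{\lceil(3x)^d\rceil}+d\log x$, and put $x_l=\inf\{x\ge1:\psi(x)\ge l\}$. By hypothesis,
$$\sum_{l\ge1}\frac1{x_l}\le\int_1^\infty\frac{\psi(x)}{x^2}\,\mathrm dx<\infty .$$
In Section 4.2, take the radii $a_l=eC_0/x_l$ for $l>l_0$, with $l_0$ so large that their sum is at most $m/2$. Each $l$ with $l_0<l\le\psi(\|\mathbf k\|)$ contributes a factor at most $e^{-2}$ to the product in (2). For $\|\mathbf k\|>J^{1/d}/3$, the product is therefore at most $e^{2l_0+2}e^{-2w_J}\|\mathbf k\|^{-2d}$. Summing over $\mathbf k$ proves (b). ∎

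## References

Baernstein, A. (1974) Integral means, univalent functions and circular symmetrization. *Acta Math.*, **133**, 139–169.

Caragea, P. and Smith, R. (2007) Asymptotic properties of computationally efficient alternative estimators for a class of multivariate normal models. *J. Multiv. Anal.*, **98**, 1417–1440.

Chu, T., Wang, H. and Zhu, J. (2014) On semiparametric inference of geostatistical models via local Karhunen–Loève expansion. *J. R. Statist. Soc.* B, **76**, 817–832.

Cressie, N. and Johannesson, G. (2008) Fixed rank kriging for very large spatial data sets. *J. R. Statist. Soc.* B, **70**, 209–226.

Demanet, L. and Nguyen, N. (2015) The recoverability limit for superresolution via sparsity. *Preprint* arXiv:1502.01385.

Deshpande, A., Rademacher, L., Vempala, S. and Wang, G. (2006) Matrix approximation and projective clustering via volume sampling. *Theory Comput.*, **2**, 225–247.

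Dolph, C. L. (1946) A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. *Proc. IRE*, **34**, 335–348.

Eldar, Y. C., Li, J., Musco, C. and Musco, C. (2020) Sample efficient Toeplitz covariance estimation. In *Proc. ACM–SIAM Symp. Discrete Algorithms*.

Ferone, V. and Volzone, B. (2021) Symmetrization for fractional elliptic problems: a direct approach. *Arch. Ration. Mech. Anal.*, **239**, 1733–1770.

Goreinov, S. A. and Tyrtyshnikov, E. E. (2001) The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.*, **280**, 47–51.

Ingham, A. E. (1934) A note on Fourier transforms. *J. Lond. Math. Soc.*, **9**, 29–32.

Janz, D., Akhavan, A. and Tsybakov, A. B. (2026) Maximum effective dimension and information gain. *Preprint* arXiv:2608.24450.

Kolmogorov, A. N. and Rozanov, Yu. A. (1960) On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Applic.*, **5**, 204–208.

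Lieb, E. H. and Loss, M. (2001) *Analysis*, 2nd edn. Providence: American Mathematical Society.

Mahler, K. (1962) On some inequalities for polynomials in several variables. *J. Lond. Math. Soc.*, **37**, 341–344.

Paul, D. and Peng, J. (2009) Consistency of restricted maximum likelihood estimators of principal components. *Ann. Statist.*, **37**, 1229–1271.

Shah, R. and Urschel, J. (2026) On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices. *Preprint* arXiv:2604.15135.

Slepian, D. (1978) Prolate spheroidal wave functions, Fourier analysis, and uncertainty, V: the discrete case. *Bell Syst. Tech. J.*, **57**, 1371–1430.

Stein, M. L. (2014) Limitations on low rank approximations for covariance matrices of spatial data. *Spatl Statist.*, **8**, 1–19.

Thomson, W. E. (1949) Delay networks having maximally flat frequency characteristics. *Proc. IEE* III, **96**, 487–490.

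Widom, H. (1963) Asymptotic behavior of the eigenvalues of certain integral equations. *Trans. Am. Math. Soc.*, **109**, 278–295.

Widom, H. (1964) Asymptotic behavior of the eigenvalues of certain integral equations, II. *Arch. Ration. Mech. Anal.*, **17**, 215–229.
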